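# THE TRADE-OFF BETWEEN THE COOPERATIVE AND COMPETITIVE LOSSES OF A SOFT DECISION TREE ON HÖLDER CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A soft decision tree can be scored by the error of its averaged prediction (the cooperative loss) or by the average error of its leaves (the competitive loss). Wang [2019] treats the two criteria as equivalent. In this paper, we determine how many leaves are needed to make the first at most $\varepsilon^2$ and the second at most $v^2$, for all $0<\varepsilon\le v\le1$. We consider trees of any shape with logistic gates and constant leaves, uniform covariates in a fixed dimension $p\ge2$, and the worst case over a Hölder ball of smoothness $\alpha$. For $\alpha>1$ the answer is
$$\varepsilon^{-p/\alpha}+v^{-1-(p-1)/\min(\alpha,2)}+v^{-2}\varepsilon^{1-(p-1)/\alpha},$$
up to logarithmic factors. For $\alpha\le1$ it is $\varepsilon^{-p/\alpha}/\log(2v/\varepsilon)$, up to constants. It follows that the optimal exponents of the two losses are incompatible exactly when $p\ge3$ and $1<\alpha<(3p-1)/(p+1)$. It also follows that the optimal worst-case bias of a tree with $S$ leaves on Lipschitz functions has order $(S\log S)^{-1/p}$.

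## 1 Introduction and Motivation

Soft decision trees are flexible and differentiable regression models. Wang [2019] uses them to approximate unknown outcome and propensity functions, and penalizes their derivatives to separate confounders from heterogeneous factors. Two statements about the unpenalized tree support that method.

The first statement concerns the training criterion. Suppose an input $x$ reaches leaf $s$ with probability $\pi_s(x)$, and the leaf predicts $\mu_s$. There are two natural squared losses:
$$\Big(y-\sum_s\pi_s(x)\mu_s\Big)^2\qquad\text{and}\qquad\sum_s\pi_s(x)(y-\mu_s)^2.\tag{1}$$
The left one is the cooperative loss, which Wang's estimator uses. The right one is the competitive loss, which comes from Jensen's lower bound on the Gaussian mixture likelihood. It is also the loss of predicting along one sampled path, so it measures whether individual leaves can be read as predictions. Wang's Result 1 states that optimizing one is equivalent to optimizing the other.

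The second statement concerns the bias. Wang's Result 2 bounds the bias on Lipschitz functions by a negative power of the number of leaves. Its proof passes through the average error of the leaves.

The two expressions in (1) are different, but one could still hope that a single tree is nearly optimal for both. We ask three questions:

- 1 How many leaves are needed to reach prescribed levels of both losses?
- 2 When can one tree attain both optimal rates?
- 3 How far can the bias bound be improved?

We answer them in the worst case over Hölder balls, for uniform covariates in a fixed dimension $p\ge2$. The answers are sharp up to constants for smoothness at most one, and up to logarithms for higher smoothness.

## 2 Related Work

The distinction between cooperating and competing experts is due to Jacobs et al. [1991]. The gap between the two losses is the ambiguity term of Krogh and Vedelsby [1995]. Tree-structured gates were introduced by Jordan and Jacobs [1994]. Both kinds of criterion are in use: İrsoy et al. [2012] fit the averaged prediction, Frosst and Hinton [2017] weight the leaf losses by path probabilities, and Leoni et al. [2024] combine the two with a tuning parameter.

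Approximation theory has studied the losses separately. For the averaged prediction, Jiang and Tanner [1999] obtain error $O(S^{-2/p})$ with $S$ generalized linear experts on twice differentiable functions. Zeevi et al. [1998] obtain $O(S^{-\alpha/p})$ for mixtures of experts on Sobolev classes, and Linero and Yang [2018] prove approximation bounds for sums of soft trees. Maiorov and Meir [2000] prove lower bounds of order $(S\log S)^{-\alpha/p}$ for logistic networks by counting sign patterns. Our Lemma 3 adapts their method.

For hard trees the two losses coincide. Davydov [2012] shows that piecewise constants on $S$ convex cells attain error $S^{-2/(p+1)}$ on smooth functions, by slicing small cubes orthogonally to the gradient. This order cannot be improved; see Davydov et al. [2019] for the saturation results and extensions. We use this slicing, and we reprove the saturation bound in the form needed for soft leaves.

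Two further ideas enter our constructions. Rare, heavily weighted multilevel corrections come from the debiasing method of Rhee and Glynn [2015]. Saving a logarithm by reusing short patterns goes back to Lupanov [1958], and Yarotsky [2017] used it for ReLU networks.

Our contribution is the joint problem, for which we know of no earlier sharp bounds. We find an interaction term that neither loss shows alone, and we find how the logarithmic saving depends on the competitive loss. The lower bounds rest on one observation: a small competitive loss allows a tree to be replaced locally by a much smaller tree.

Section 3 sets up the framework. Section 4 states the main results, and Section 5 applies them to regression. Section 6 concludes. The proofs are in the Appendices.

## 3 Two Losses in the Soft Decision Tree Framework

### 3.1 Soft Decision Tree and Its Losses

Let $\sigma(t)=1/(1+e^{-t})$. A soft decision tree, or simply a tree, is a finite binary tree in which each internal node has a gate $\sigma(w^Tx+w_0)$. The node sends $x$ to the left with this probability and to the right otherwise. The weight $\pi_s(x)$ is the product of the probabilities on the path to leaf $s$, and
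$$T(x)=\sum_s\pi_s(x)\mu_s,\qquad \mu_s\in\mathbb R.$$
We write $|T|$ for the number of leaves. The shape and all parameters are unrestricted.

For a function $f$ on $[0,1]^p$, define
$$E(T,f)^2=\int(f-T)^2dx,\qquad V(T,f)^2=\int\sum_s\pi_s(x)\,(f(x)-\mu_s)^2dx.\tag{2}$$
If $x$ is uniform and $f(x)=\mathbb E(y\mid x)$, these are the expectations of the two losses in (1), less the noise variance. The inequalities of Jensen and Minkowski give
$$E(T,f)\le V(T,f),\qquad V(T,g)\le V(T,f)+\|f-g\|_2.\tag{3}$$

### 3.2 Leaf Complexity

Let $\alpha>0$ and $r=\lceil\alpha\rceil-1$. The Hölder ball $\mathcal H^\alpha$ consists of the functions on $[0,1]^p$ whose partial derivatives of order at most $r$ are bounded by 1, and whose derivatives of order $r$ are $(\alpha-r)$-Hölder with constant 1. Thus $\mathcal H^1$ is the Lipschitz ball.

For $0<\varepsilon\le v$, let $S_\alpha(\varepsilon,v)$ be the least integer $S$ such that every $f\in\mathcal H^\alpha$ has a tree with
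$$|T|\le S,\qquad E(T,f)\le\varepsilon,\qquad V(T,f)\le v.$$
By (3), nothing is lost by assuming $\varepsilon\le v$.

Throughout, $p\ge2$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $p$ and $\alpha$.

## 4 Leaf Complexity of Soft Decision Tree

### 4.1 Smooth Functions: A Polynomial Trade-off

Put $\beta=\min(\alpha,2)$ and
$$\Phi(\varepsilon,v)=\varepsilon^{-p/\alpha}+v^{-1-(p-1)/\beta}+v^{-2}\,\varepsilon^{1-(p-1)/\alpha}.\tag{4}$$

**Result 1:** let $p\ge2$ and $\alpha>1$. For all $0<\varepsilon\le v\le1$,
$$\frac{c\,\Phi(\varepsilon,v)}{\log(e/\varepsilon)}\le S_\alpha(\varepsilon,v)\le C\,\Phi(\varepsilon,v)\,\log^C(e/\varepsilon).$$

The first term of (4) is the cost of the cooperative requirement alone. The second is the cost of the competitive requirement alone. The third is their interaction.

The interaction has a simple explanation. If $f$ is close to a linear function, a leaf with value $\mu$ is accurate only near the level set $\{f=\mu\}$. Leaves that are wrong by more than $\delta$ move the averaged prediction by about $v^2/\delta$ at most. So, at accuracy $\varepsilon$, a typical level set can use only about $Sv^2/\varepsilon$ leaves. These must resolve about $\varepsilon^{-(p-1)/\alpha}$ features.

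### 4.2 Lipschitz and Rougher Functions: A Logarithmic Trade-off

The class considered by Wang is $\mathcal H^1$. Here the trade-off is logarithmic, and we determine it up to constants.

**Result 2:** let $p\ge2$ and $0<\alpha\le1$. For all $0<\varepsilon\le v\le1$,
$$S_\alpha(\varepsilon,v)\asymp\frac{\varepsilon^{-p/\alpha}}{\log(2v/\varepsilon)}.$$

Thus a tree whose leaves may be $A$ times less accurate than its averaged prediction saves a factor of order $\log(2A)$ in size, and no more. The saving comes from short chains of soft gates. One chain imposes an oscillating pattern on all the leaves below it, so many distant cells can share the cost of that pattern.

## 5 Consequences for Regression via Soft Decision Tree

Let $E_S(f)$ and $V_S(f)$ be the infima of $E(T,f)$ and $V(T,f)$ over trees with at most $S$ leaves.

### 5.1 When the Two Losses Conflict

For $\alpha>1$, define
$$a=\frac\alpha p,\qquad b=\frac{\beta}{p-1+\beta},\qquad\kappa=2b-\frac{\alpha+1}p.$$

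**Result 3:** let $p\ge2$ and $\alpha>1$. The worst-case values of $E_S$ and $V_S$ over $\mathcal H^\alpha$ are $S^{-a+o(1)}$ and $S^{-b+o(1)}$. Moreover:

- 1 If $p\ge3$ and $\alpha<(3p-1)/(p+1)$, then $\kappa>0$, and there is $\theta>0$ with the following property. For every large $S$ there is $f\in\mathcal H^\alpha$ such that every tree with at most $S$ leaves satisfies
$$E(T,f)>S^\theta E_S(f)\qquad\text{or}\qquad V(T,f)>S^\theta V_S(f).$$
- 2 In all other cases $\kappa\le0$. For every $\theta>0$ and every large $S$, each $f\in\mathcal H^\alpha$ has a tree with at most $S$ leaves, $E(T,f)\le S^{-a+\theta}$ and $V(T,f)\le S^{-b+\theta}$.

In the first case, the equivalence of the two criteria fails at the population level even if a polynomial loss of accuracy is tolerated. In the second case a weak form survives, since one tree attains both worst-case exponents. The same holds for $\alpha\le1$ by Result 2. Table 1 gives examples.

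| $p$ | $\alpha$ | Best $E$ with $S$ leaves | Best $V$ with $S$ leaves | Leaves needed for both |
|---|---|---|---|---|
| 2 | 2 | $S^{-1}$ | $S^{-2/3}$ | $S$ |
| 3 | 3/2 | $S^{-1/2}$ | $S^{-3/7}$ | $S^{43/42}$ |
| 7 | 2 | $S^{-2/7}$ | $S^{-1/4}$ | $S^{15/14}$ |
| 7 | 3 | $S^{-3/7}$ | $S^{-1/4}$ | $S$ |

Table 1: Worst-Case Orders, up to Logarithmic Factors

### 5.2 The Best Possible Bias Bound

**Result 4:** let $p\ge2$ and $S\ge2$. Then
$$\sup_{f\in\mathcal H^1}E_S(f)\asymp(S\log S)^{-1/p},\qquad\sup_{f\in\mathcal H^1}V_S(f)\asymp S^{-1/p}.$$
The first lower bound also holds for the mean absolute error.

The exponent in Wang's Result 2 grows with the precision of the kernels. Result 4 shows that no exponent above $1/p$ holds uniformly over Lipschitz functions. It also shows that soft trees beat the order $S^{-1/p}$, and that no argument which bounds $E$ by $V$ can detect this.

### 5.3 Estimated Trees and Irrelevant Variables

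The same leaf counts govern estimation, and $p$ may be read as the number of relevant variables.

**Proposition 1:** suppose we observe $N$ independent pairs with $x$ uniform on $[0,1]^P$ and $y=f(x)+u$. Here $u\sim N(0,1)$ is independent of $x$, and $f\in\mathcal H^\alpha$ is a function of $p$ known coordinates. For $0<\varepsilon\le v$, let $S^*$ be the least leaf budget for which some estimated tree, using any of the $P$ covariates, has $\mathbb E[E^2]\le\varepsilon^2$ and $\mathbb E[V^2]\le v^2$ for all such $f$. Then:

- 1 $S^*\ge S_\alpha(2\varepsilon,2v)$.
- 2 If $\varepsilon\ge CN^{-\alpha/(2\alpha+p)}$, then $S^*\le S_\alpha(\varepsilon/2,v/2)$.

In particular, the lower bounds apply to the $L_1$-regularized tree for every choice of penalty.

## 6 Conclusions

We have determined the joint cost of the two losses of a soft decision tree on Hölder balls in dimension $p\ge2$. Their conflict is logarithmic for Lipschitz functions, and it is polynomial in an explicit range of higher smoothness. We have not determined the logarithmic factors for $\alpha>1$, or whether the logarithmic saving occurs when $p=1$. Our upper bounds are constructions, and they do not show that gradient descent finds such trees.

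## References

Oleg Davydov. Approximation by piecewise constants on convex partitions. *Journal of Approximation Theory*, 164:346–352, 2012.

Oleg Davydov, Oleksandr Kozynenko, and Dmytro Skorokhodov. Optimal approximation order of piecewise constants on convex partitions. arXiv:1904.09005, 2019.

Ronald DeVore and George Lorentz. *Constructive Approximation*. Springer, 1993.

Nicholas Frosst and Geoffrey Hinton. Distilling a neural network into a soft decision tree. arXiv:1711.09784, 2017.

Paul Goldberg and Mark Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

Nicholas Higham. Evaluating Padé approximants of the matrix logarithm. *SIAM Journal on Matrix Analysis and Applications*, 22:1126–1135, 2001.

Ozan İrsoy, Olcay Yıldız, and Ethem Alpaydın. Soft decision trees. *International Conference on Pattern Recognition*, 2012.

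Robert Jacobs, Michael Jordan, Steven Nowlan, and Geoffrey Hinton. Adaptive mixtures of local experts. *Neural Computation*, 3:79–87, 1991.

Wenxin Jiang and Martin Tanner. On the approximation rate of hierarchical mixtures-of-experts for generalized linear models. *Neural Computation*, 11:1183–1198, 1999.

Michael Jordan and Robert Jacobs. Hierarchical mixtures of experts and the EM algorithm. *Neural Computation*, 6:181–214, 1994.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

Anders Krogh and Jesper Vedelsby. Neural network ensembles, cross validation, and active learning. *Advances in Neural Information Processing Systems 7*, 1995.

Jessica Leoni et al. Explainable data-driven modeling via mixture of experts: towards effective blending of grey and black-box models. arXiv:2401.17118, 2024.

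Antonio Linero and Yun Yang. Bayesian regression tree ensembles that adapt to smoothness and sparsity. *Journal of the Royal Statistical Society B*, 80:1087–1110, 2018.

O. B. Lupanov. A method of circuit synthesis. *Izvestiya VUZ, Radiofizika*, 1:120–140, 1958.

Vitaly Maiorov and Ron Meir. On the near optimality of the stochastic approximation of smooth functions by neural networks. *Advances in Computational Mathematics*, 13:79–103, 2000.

Chang-Han Rhee and Peter Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63:1026–1043, 2015.

Gábor Szegő. *Orthogonal Polynomials*, fourth edition. American Mathematical Society, 1975.

Ran Wang. Identifying heterogeneous and confounding effect via $L_1$-regularized soft decision tree. Manuscript, University of California, Riverside, 2019.

Hugh Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

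Yuhong Yang and Andrew Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27:1564–1599, 1999.

Dmitry Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

Assaf Zeevi, Ron Meir, and Vitaly Maiorov. Error bounds for functional approximation and estimation using mixtures of experts. *IEEE Transactions on Information Theory*, 44:1010–1025, 1998.

## Appendix 1: Four Lemmas

**Lemma 1 (operations).** Trees are closed under affine maps of the input and of the output, with no change in size. In addition:

- (a) A convex combination of trees is a tree with the combined set of leaves. Its value of $V^2$ is the same convex combination of their values.
- (b) A sum of $k$ trees is a tree with the combined set of leaves, each leaf value being multiplied by $k$.
- (c) The product $TU$ is a tree with $|T||U|$ leaves, whose values are products of leaf values.
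- (d) The product of a gate and $T$ is a tree with one additional leaf, of value zero.
- (e) Hard gates $\mathbf 1\{w^Tx+w_0>0\}$ with $w\ne0$ can be replaced by logistic gates with an arbitrarily small change in $E$ and $V$.

*Proof.* For (a) and (b), join the trees by constant gates. For (c), attach a copy of $U$ to each leaf of $T$. For (d), put the gate at the root. For (e), use $\sigma(k(w^Tx+w_0))$, let $k\to\infty$, and apply dominated convergence. ∎

By (e), we may use hard gates in the upper bounds, after halving both accuracy targets.

**Lemma 2 (pruning).** Let $A$ be a set of leaves of $T$ with $|\mu_s-z|\le\delta$ for all $s\in A$. There is a tree $T_A$ with $\max(1,|A|)$ leaves such that, for all $x$,
$$|T(x)-T_A(x)|\le\sum_{s\notin A}\pi_s(x)\,(|\mu_s-z|+\delta).$$

*Proof.* If $A$ is empty, take $T_A=z$. Otherwise, delete every subtree with no leaf in $A$, and bypass every node left with one child. This only removes factors from the path products, so the new weights satisfy $\pi_s'\ge\pi_s$ for $s\in A$. Also $\sum_{s\in A}(\pi_s'-\pi_s)=\sum_{s\notin A}\pi_s$. The claim follows from
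$$T-T_A=\sum_{s\notin A}\pi_s(\mu_s-z)-\sum_{s\in A}(\pi'_s-\pi_s)(\mu_s-z).\qquad∎$$

For $d\in\{p-1,p\}$, fix a smooth $\psi:\mathbb R^d\to[0,1]$, compactly supported in $(0,1)^d$ and equal to a constant $c_0>0$ on $[1/4,3/4]^d$. A *bump sum at scale* $h=1/M$ is a function
$$\phi(x)=h^\alpha\sum_{k\in\{0,\dots,M-1\}^d}\xi_k\,\psi(x/h-k),\qquad\xi_k\in\{-1,1\}.$$
We scale $\psi$ so that every bump sum lies in $\frac12\mathcal H^\alpha$. This is possible because the supports are disjoint.

**Lemma 3 (hard functions).** There are constants $c_1,c_2,M_0$ with the following property. For every integer $M\ge M_0$ and every continuous $F$ on $[0,1]^d$, some bump sum $\phi$ at scale $1/M$ satisfies
$$\|F+\phi-T\|_1\ge c_1M^{-\alpha}\quad\text{whenever}\quad|T|\le c_2M^d/\log M.$$
We take $M_0$ large enough that $c_2M^d/\log M\ge1$.

*Proof.* We use Warren's bound in the form given by Goldberg and Jerrum [1995]: $n$ real polynomials of degree at most $D$ in $q\le n$ variables take at most $(8eDn/q)^q$ sign vectors in $\{-1,0,1\}^n$.

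Let $n=M^d$. Fix $u\in[1/4,3/4]^d$ and put $x_k=(k+u)/M$. At $x_k$, a gate equals $(1+z_0z_1^{k_1}\cdots z_d^{k_d})^{-1}$, with positive parameters $z_i$ that do not depend on $k$.

Fix a shape with at most $S$ leaves. After clearing the positive denominators, $T(x_k)-F(x_k)$ is a polynomial of degree at most $SdM$ in at most $(d+2)S$ variables. There are at most $4^S$ shapes. So for $S\le c_2n/\log M$ with $c_2$ small, the number of sign vectors of $(T(x_k)-F(x_k))_k$ is at most $e^{CS\log M}\le e^{n/16}$.

Choose the $\xi_k$ independently and uniformly. By Hoeffding's inequality, $\xi$ differs from a given sign vector in fewer than $n/4$ places with probability at most $e^{-n/8}$. Thus, with probability at least $1/2$, it differs from each of our sign vectors in at least $n/4$ places. At each such place, $|F+\phi-T|(x_k)\ge c_0M^{-\alpha}$. Integrating over $u$,
$$\mathbb E\inf_T\|F+\phi-T\|_1\ge\int_{[1/4,3/4]^d}\mathbb E\inf_T\frac1n\sum_k|F+\phi-T|(x_k)\,du\ge2^{-d-3}c_0M^{-\alpha}.$$
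Some choice of signs attains this bound. ∎

Each $\pi_s$ is log-concave, so the sets
$$K_{s,t}=\{x\in[0,1]^p:\pi_s(x)>t\}$$
are convex. For $F\ge0$ we have $\int\pi_sF=\int_0^1\int_{K_{s,t}}F\,dx\,dt$. We write $|K|$ for the volume of a set $K$.

**Lemma 4 (long convex sets).** Suppose a convex set $K\subset[0,1]^p$ contains $z$ and $z+2Le$, where $e$ is a unit vector and $L>0$. For continuous $F\ge0$ on $\mathbb R^p$,
$$\int_KF\ge2^{-p}|K|\,\inf_x\frac1L\int_0^LF(x+te)\,dt.$$

*Proof.* The set $K'=(K+z)/2$ has volume $2^{-p}|K|$, and $K'+te\subset K$ for $0\le t\le L$. Average the integrals over these translates. ∎

**Convention for the lower bounds.** Since every tree has a leaf, we may assume that $\varepsilon$ is smaller than a suitable constant. Let $h$ be the smallest power of two with $c_1h^\alpha\ge8\varepsilon$. Then $1/h\ge M_0$ and
$$8\varepsilon/c_1\le h^\alpha\le C_1\varepsilon.\tag{5}$$
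Lemma 3 with $d=p$ and $F=0$ gives, for all $\alpha>0$ and all $v$,
$$S_\alpha(\varepsilon,v)\ge c_2h^{-p}/\log(1/h).\tag{6}$$

## Appendix 2: Proof for Result 1

### The lower bound

It suffices to treat the three terms of (4) separately. The first is covered by (6).

**The interaction term.** Write $x=(z,x')\in[0,1]\times[0,1]^{p-1}$. Let $\phi(x')$ be given by Lemma 3 with $d=p-1$, $F=0$ and $M=1/h$. Then
$$f(z,x')=z/2+\phi(x')$$
belongs to $\mathcal H^\alpha$. Suppose $T$ has $S$ leaves, $E(T,f)\le\varepsilon$ and $V(T,f)\le v$. By (3) and (5),
$$\int\sum_s\pi_s(x)(\mu_s-z/2)^2dx\le W^2,\qquad W=(1+C_1)v.$$

Set $\delta=2W^2/\varepsilon$ and $A_z=\{s:|\mu_s-z/2|\le\delta\}$. Each leaf belongs to $A_z$ for a set of $z$ of length at most $4\delta$, so
$$\int_0^1|A_z|\,dz\le4\delta S.$$
Let $T_z$ be the tree of Lemma 2 for the set $A_z$ and the center $z/2$. For $s\notin A_z$ we have $|\mu_s-z/2|+\delta\le2(\mu_s-z/2)^2/\delta$. Hence
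$$\int_0^1\|f(z,\cdot)-T_z(z,\cdot)\|_1\,dz\le\varepsilon+2W^2/\delta=2\varepsilon.$$

By Markov's inequality, some $z$ satisfies both $|A_z|\le12\delta S$ and $\|f(z,\cdot)-T_z(z,\cdot)\|_1\le6\varepsilon$. For this $z$, the function $T_z(z,\cdot)-z/2$ is a tree in $p-1$ variables whose distance from $\phi$ is less than $c_1h^\alpha$. Lemma 3 gives
$$12\delta S\ge|A_z|>c_2h^{-(p-1)}/\log(1/h).$$
Therefore
$$S_\alpha(\varepsilon,v)\ge c\,v^{-2}\varepsilon^{1-(p-1)/\alpha}/\log(e/\varepsilon).\tag{7}$$

**The second term.** If $\alpha\le2$, use $S_\alpha(\varepsilon,v)\ge S_\alpha(v,v)$ and apply (7) to the pair $(v,v)$.

If $\alpha>2$, take $f(x)=c\sum_j(1+x_j)^2\in\mathcal H^\alpha$. Let $K\subset[0,1]^p$ be convex, with positive volume and diameter $D$. For any $\mu$, put $\omega^2=|K|^{-1}\int_K(f-\mu)^2$.

On every line, $f$ is a quadratic with the same leading coefficient. So Lemma 4 with $L=D/4$ gives $\omega\ge cD^2$. By Chebyshev's inequality, $|f-\mu|\le2\omega$ on at least three quarters of $K$. Since $\partial_1f\ge c$, this part of $K$ meets each line in the first coordinate direction in length at most $C\omega$. Thus
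$$|K|\le C\omega D^{p-1}\le C\omega^{(p+1)/2}.$$

For a tree with $S$ leaves, $\sum_s\int_0^1|K_{s,t}|\,dt=1$. Jensen's inequality now gives
$$V(T,f)^2\ge c\sum_s\int_0^1|K_{s,t}|^{1+4/(p+1)}dt\ge cS^{-4/(p+1)}.$$
Hence $S_\alpha(\varepsilon,v)\ge cv^{-(p+1)/2}$, which is the second term for $\beta=2$.

### The upper bound

**Step 1: a small tree for a linear function.** Let $|u|\le1/4$ and $z=e^u-1$, so $|z|\le1/2$. Then
$$u=\int_0^1\frac{z}{1+tz}\,dt,\qquad\frac z{1+tz}=\frac{g_t(u)}t-\frac{1-g_t(u)}{1-t},\qquad g_t(u)=\sigma\Big(u+\log\frac t{1-t}\Big).$$
So the integrand is a tree with two leaves.

Apply the $m$-point Gauss–Legendre rule, which gives the classical Padé approximation of the logarithm [Higham, 2001]. Its weights are positive and sum to one, and it is exact in degrees below $2m$. Expanding the integrand in powers of $t$ bounds the error by $\sum_{k\ge2m}|z|^{k+1}\le4^{-m}$. The nodes are at distance at least $c/m^2$ from 0 and 1 [Szegő, 1975, Section 6.21].

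By Lemma 1(a), $u$ is approximated within $4^{-m}$ by a tree with $2m$ leaves, of magnitude at most $Cm^2$. By Lemma 1(b) and (c), every polynomial of degree at most $r$ with coefficients bounded by 1 is then approximated on $[-1/4,1/4]^p$ within $C4^{-m}$. The tree has at most $Cm^r$ leaves, of magnitude at most $Cm^{2r}$.

**Step 2: one level.** Fix $f\in\mathcal H^\alpha$. Let $h_j=2^{-j}$ and $\delta\ge h_j^\beta$. Suppose $F$ is a polynomial of degree at most $r$ on each dyadic cube of side $h_j$, and $|F-f|\le C\delta$. We claim that there is a tree $U$ with
$$|U|\le Cm^r\big(h_j^{-p}+h_j^{1-p}/\delta\big),\qquad\|U-F\|_2\le C\delta4^{-m},\qquad V(U,f)\le Cm^{2r}\delta.\tag{8}$$

Use hard gates to separate the cubes. Cut each cube into slabs of width $\delta$, orthogonally to the gradient of $f$ at its center. No cuts are needed if that gradient is zero. Each cube yields at most $C(1+h_j/\delta)$ convex cells. On each cell, $f$ oscillates by at most $C(\delta+h_j^\beta)\le C\delta$. So $|F-f_0|\le C\delta$ there, where $f_0$ is a value of $f$ on the cell.

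By John's ellipsoid theorem, there are affine coordinates in which the cell lies between the balls of radii $1/(4p)$ and $1/4$ about the origin. In these coordinates, the coefficients of $F-f_0$ are at most $C\delta$, by equivalence of norms on polynomials of degree at most $r$. Apply Step 1 and add $f_0$. Every resulting leaf is within $Cm^{2r}\delta$ of $f$ on the cell. This proves (8).

**Step 3: rare corrections.** Let $P_j$ be the piecewise Taylor polynomial of $f$ of degree $r$ on the cubes of side $h_j$. Then $|f-P_j|\le Ch_j^\alpha$. Let $j_0\ge0$ be the least index with $h_{j_0}^\beta\le v$, and let $J\ge j_0$ be the least index with $h_J^\alpha\le\varepsilon$.

Let $T_{j_0}$ be given by (8) with $F=P_{j_0}$ and $\delta=v$. Since $\beta>1$, it has at most $Cm^rv^{-1-(p-1)/\beta}$ leaves. For $j_0<j\le J$, put
$$\eta_j=\frac{h_j^{2\alpha}}{v^2}<1,\qquad\delta_j=\frac{v^2}{h_j^\alpha},\qquad F_j=P_{j-1}+\frac{P_j-P_{j-1}}{\eta_j}.$$
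Then $\delta_j\ge v\ge h_j^\beta$ and $|F_j-f|\le C\delta_j$. Let $U_j$ be given by (8) for $F_j$ and $\delta_j$, and define
$$T_j=(1-\eta_j)T_{j-1}+\eta_jU_j.$$

We have
$$(1-\eta_j)P_{j-1}+\eta_jF_j=P_j,\qquad\eta_j\delta_j=h_j^\alpha,\qquad\eta_j\delta_j^2=v^2.$$
By induction and Lemma 1(a),
$$\|T_J-P_J\|_2\le C4^{-m},\qquad V(T_J,f)^2\le C(J-j_0+1)m^{4r}v^2.$$

For $j_0<j\le J$ we have $2^{-\alpha}\varepsilon\le h_j^\alpha\le v$. A power of $h_j^\alpha$ is largest at one end of this range, so
$$|U_j|\le Cm^r\big(h_j^{-p}+v^{-2}h_j^{\alpha+1-p}\big)\le Cm^r\big(\varepsilon^{-p/\alpha}+v^{-2}\varepsilon^{1-(p-1)/\alpha}+v^{-1-(p-1)/\alpha}\big)\le Cm^r\Phi(\varepsilon,v).$$

Put $\ell=\log(e/\varepsilon)$ and $m=\lceil\ell\rceil$. Since $J-j_0+1\le C\ell$,
$$E(T_J,f)\le C\varepsilon,\qquad V(T_J,f)\le C\ell^{2r+1/2}v,\qquad|T_J|\le C\ell^{r+1}\Phi(\varepsilon,v).$$
Finally, apply this construction to $(\varepsilon/\Lambda,v/\Lambda)$, where $\Lambda$ is a large constant times $\ell^{2r+1}$. Both accuracy targets are then met with a factor of two to spare, and $\Phi$ grows by at most $\Lambda^C$. ∎

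## Appendix 3: Proof for Result 2

### The lower bound

Let $h$ be as in (5). Let $\lambda$ be the smallest power of two with $\lambda^\alpha\ge Bv^2/\varepsilon$, where $B$ is a large constant. Then $M=\lambda/h$ is an integer, $M\ge M_0$, and $\log M\le C\log(2v/\varepsilon)$. It suffices to prove
$$S_\alpha(\varepsilon,v)\ge ch^{-p}/\log M.\tag{9}$$
If $\lambda\ge1$, this follows from (6). Assume $\lambda<1$.

**Step 1: a function that varies along every segment.** Define
$$\rho(z)=\sum_{j=1}^p3^{-j}\cos z_j,\qquad f_1(x)=\tfrac12\lambda^\alpha\rho(x/\lambda).$$
Then $f_1\in\frac12\mathcal H^\alpha$ and $|f_1|\le\lambda^\alpha/4$.

For a unit vector $e$, the function $t\mapsto\rho(z+te)$ has a nonzero component at frequency $\max_j|e_j|$, because $3^{-j}>\sum_{i>j}3^{-i}$. Being analytic, it is nonconstant on $[0,1]$. By periodicity and compactness, its variance on $[0,1]$ is at least $c$, uniformly in $z$ and $e$. Lemma 4 with $L=\lambda$ gives
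$$\int_K(f_1-\mu)^2\ge c\lambda^{2\alpha}|K|\tag{10}$$
for every $\mu$ and every convex $K\subset[0,1]^p$ of diameter greater than $2\lambda$.

Divide $[0,1]^p$ into cubes $Q$ of side $\lambda$. Apply Lemma 3 on each cube after rescaling, with $F$ the rescaled restriction of $f_1$. This gives a bump sum $\phi$ at scale $h$ such that $f=f_1+\phi\in\mathcal H^\alpha$ and, for every $Q$,
$$\int_Q|f-U|\ge8\varepsilon|Q|\quad\text{whenever}\quad|U|\le c_2M^p/\log M.\tag{11}$$

**Step 2: the leaves are localized.** Suppose $T$ has $S$ leaves, $E(T,f)\le\varepsilon$ and $V(T,f)\le v$. By (3) and (5), $V(T,f_1)\le W=(1+C_1)v$.

Let $t_s$ be the infimum of the $t\in[0,1]$ for which $K_{s,t}$ is empty or has diameter at most $2\lambda$. Put $D_s=K_{s,t_s}$. This is the nested union of the $K_{s,t}$ with $t>t_s$, so its diameter is at most $2\lambda$. Outside $D_s$ we have $\pi_s\le t_s$, and (10) applies to $K_{s,t}$ for $t<t_s$. Therefore
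$$\sum_s\int_{[0,1]^p\setminus D_s}\pi_s\le\sum_s\int_0^{t_s}|K_{s,t}|\,dt\le C\lambda^{-2\alpha}W^2.\tag{12}$$

**Step 3: pruning in each cube.** Put $\delta=\lambda^\alpha$ and
$$A_Q=\{s:D_s\cap Q\ne\emptyset,\ |\mu_s|\le\delta\}.$$
Then $\sum_Q|A_Q|\le4^pS$. Let $T_Q$ be the tree of Lemma 2 for $A_Q$ and the center 0.

There are two kinds of removed leaves. If $|\mu_s|>\delta$, then $|\mu_s|+\delta\le8(\mu_s-f_1)^2/\delta$ everywhere. Otherwise $|\mu_s|+\delta\le2\delta$ and $Q$ lies outside $D_s$, so (12) applies. Hence, for $B$ large,
$$\sum_Q\int_Q|f-T_Q|\le\varepsilon+CW^2/\lambda^\alpha\le2\varepsilon.$$

At least three quarters of the cubes therefore have $\int_Q|f-T_Q|<8\varepsilon|Q|$. By (11), each of them has $|A_Q|>c_2M^p/\log M$. Summing gives $4^pS\ge\frac34c_2\lambda^{-p}M^p/\log M$, which is (9).

### The upper bound

**Step 1: patterns made from gates.** Fix an integer $m\ge1$. Let $\mathcal G$ be the set of functions on $[0,1]$ that vanish at 0 and are $\alpha$-Hölder with constant 1. It has an $m^{-\alpha}$-net in the uniform norm with at most $e^{Cm}$ elements [Kolmogorov and Tikhomirov, 1959].

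We use two classical facts [DeVore and Lorentz, 1993]. An $\alpha$-Hölder function on $[1,e]$ with constant 1 is within $Cm^{-\alpha}$ of a polynomial of degree $m$. A polynomial of degree $m$ bounded by $C$ on $[1,e]$ has coefficients at most $e^{Cm}$.

Apply these facts to $g(\log t)$ for each $g$ in the net. We obtain a codebook $\mathcal C$ with $|\mathcal C|\le e^{Cm}$ that approximates every member of $\mathcal G$ within $Cm^{-\alpha}$. Its elements have the form
$$\chi(u)=\sum_{k=0}^ma_ke^{ku},\qquad\sum_k|a_k|e^k\le H=e^{Cm}.$$

Let $a_k^\pm$ be the positive and negative parts of $a_k$. Put $\tau=1/(mH^2)$ and
$$\Gamma_\chi^\pm(u)=\prod_{k=0}^m\big(1+\tau a_k^\pm e^{ku}\big)^{-1}.$$
Each factor other than 1 is a logistic gate. For nonnegative numbers $z_k$ with sum $z$, we have $1-z\le\prod_k(1+z_k)^{-1}\le1-z+z^2$. Hence, on $[0,1]$,
$$\big|\tau^{-1}(\Gamma^-_\chi-\Gamma^+_\chi)-\chi\big|\le\tau H^2\le m^{-\alpha}.\tag{13}$$

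**Step 2: sharing the patterns.** Let $n=m|\mathcal C|$, let $M$ be a multiple of $n$, and now put $h=1/M$. Write $x=(z,x')$. Use hard gates to divide the unit cube into blocks $I\times Y$, where $I=[z_0,z_0+mh]$ and $Y$ is a cube of side $nh$.

Fix $f\in\mathcal H^\alpha$ and a block. Put $u=(z-z_0)/(mh)$, and let $f_0$ be a value of $f$ on the block. Divide $Y$ into $n^{p-1}$ cubes $R$ of side $h$, with centers $x_R'$. The function
$$u\mapsto(mh)^{-\alpha}\big(f(z_0+mhu,x'_R)-f(z_0,x'_R)\big)$$
belongs to $\mathcal G$. Let $\chi_R$ be its codeword. On the block, define
$$T=f_0+\sum_R\big(f(z_0,x'_R)-f_0\big)\mathbf 1_R(x')+\frac{(mh)^\alpha}\tau\sum_{\chi\in\mathcal C}\big(\Gamma_\chi^-(u)-\Gamma_\chi^+(u)\big)\sum_{R:\chi_R=\chi}\mathbf 1_R(x').$$
By (13), $|f-T|\le Ch^\alpha+C(mh)^\alpha m^{-\alpha}\le Ch^\alpha$ almost everywhere.

Each $\mathbf 1_R$ is a product of $2(p-1)$ hard gates, so it is a tree with $2p-1$ leaves. For each codeword in use and each sign, first form the inner sum by Lemma 1(b). Then multiply it by $\Gamma_\chi^\pm$, which adds at most $m+1$ leaves by Lemma 1(d). The tree on the block thus has at most
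$$3(2p-1)n^{p-1}+2(m+1)|\mathcal C|\le Cn^{p-1}$$
leaves. This inequality uses $p\ge2$.

Every sum has at most $e^{Cm}$ terms, and the sums are nested only twice. So all leaf values are within $e^{Cm}h^\alpha$ of $f_0$, and the same is true of $f$ on the block. There are $(M/m)(M/n)^{p-1}$ blocks. For a constant $C_0\ge1$, the whole tree satisfies
$$|T|\le CM^p/m,\qquad E(T,f)\le C_0M^{-\alpha},\qquad V(T,f)\le e^{C_0m}M^{-\alpha},\qquad n\le e^{C_0m}.$$

**Step 3: the parameters.** Take $m=\lfloor C_0^{-1}\log(v/\varepsilon)\rfloor$. If $m=0$, a hard grid with $C\varepsilon^{-p/\alpha}$ cells suffices.

Otherwise $n\le v/\varepsilon\le\varepsilon^{-1/\alpha}$. Let $M$ be the least multiple of $n$ with $C_0M^{-\alpha}\le\varepsilon/2$. Then $M\le C\varepsilon^{-1/\alpha}$, so
$$E(T,f)\le\varepsilon/2,\qquad V(T,f)\le v/2,\qquad|T|\le C\varepsilon^{-p/\alpha}/\log(2v/\varepsilon).\qquad∎$$

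## Appendix 4: Proof for Result 3, Result 4 and Proposition 1

**Result 3.** We have $\Phi(\varepsilon,1)\asymp\varepsilon^{-1/a}$ and $\Phi(v,v)\asymp v^{-1/b}$. Together with $E\le V$, Result 1 and Lemma 3 give the two separate exponents. Direct calculation gives
$$\kappa=\frac{(\alpha-1)(p-1-\alpha)}{p(p-1+\alpha)}\quad(1<\alpha\le2),\qquad\kappa=\frac4{p+1}-\frac{\alpha+1}p\quad(\alpha\ge2).$$
So $\kappa>0$ exactly in the stated range. For $0<t<b$,
$$\Phi(S^{-a+t},S^{-b+t})=S^{1-t/a}+S^{1-t/b}+S^{1+\kappa-t(1+(p-1)/\alpha)}.$$

If $\kappa\le0$, all three exponents are below 1, and the upper bound of Result 1 gives part 2.

If $\kappa>0$, take $t=2\theta$ so small that the last exponent exceeds 1. For large $S$, the lower bound of Result 1 gives an $f$ for which every tree with at most $S$ leaves has $E>S^{-a+2\theta}$ or $V>S^{-b+2\theta}$. Since $E_S(f)\le S^{-a+\theta}$ and $V_S(f)\le S^{-b+\theta}$ for large $S$, part 1 follows. ∎

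**Result 4.** Result 2 with $v=1$ gives the upper bound for $E_S$. Lemma 3 with $d=p$, $F=0$ and $M$ a large multiple of $(S\log S)^{1/p}$ gives the lower bound, already in $L_1$. Since $E\le V$, Result 2 with $v=\varepsilon$ gives both bounds for $V_S$. ∎

**Proposition 1.** Fix $f$. Once the sample and the $P-p$ irrelevant coordinates are fixed, the estimator is a tree in $p$ variables. The mean of $E^2/\varepsilon^2+V^2/v^2$ over these choices is at most 2. Some choice therefore has $E\le2\varepsilon$ and $V\le2v$. This proves part 1.

For part 2, there is an estimator $\hat f$ with $\mathbb E\|\hat f-f\|_2^2\le CN^{-2\alpha/(2\alpha+p)}$ uniformly on $\mathcal H^\alpha$ [Yang and Barron, 1999]. Let $g$ be the point closest to $\hat f$ in a finite $\varepsilon/4$-net of $\mathcal H^\alpha$ in $L_2$. Then $\|g-f\|_2\le2\|\hat f-f\|_2+\varepsilon/4$, and under the condition on $\varepsilon$ the root mean square of this bound is at most $\varepsilon/2$. Output a tree with at most $S_\alpha(\varepsilon/2,v/2)$ leaves, $E(T,g)\le\varepsilon/2$ and $V(T,g)\le v/2$. The triangle inequality and (3) complete the proof. ∎
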